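# A short proof of differential privacy for the log-Gaussian Cox point synthesizer

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the privacy guarantee for the log-Gaussian Cox point synthesizer of Kim and Lim (2025). The proof consists of completing a square, a change of variables on the real line, and Jensen's inequality. For every $\epsilon>0$, it gives $(\epsilon,\delta)$-differential privacy with $\delta=V/(2\epsilon)$, where $V$ is the largest prior variance of an increment of the latent field between neighboring locations. This implies the original guarantee for all $\epsilon\le 10$, and implies their equal-triangulation guarantee for all $\epsilon\le 54{,}400$ on the grid of their experiments. The unrestricted statement is false: we give counterexamples for very large $\epsilon$ and for covariance parameters learned through a hyperprior. We also prove the guarantees for the kernel and Laplace synthesizers in full.

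## 1. Introduction

Records of where events occur are valuable to researchers, but a single location can identify a person. One remedy is to publish a synthetic point pattern in place of the real one. Differential privacy (DP) (Dwork, 2006) makes the protection precise by limiting how much one record can change the distribution of the release.

Kim and Lim (2025) studied this problem for datasets that differ by a bounded displacement of one point. Their central construction draws a log-Gaussian intensity from its posterior and then simulates a Poisson process. Their Theorem 3.8 asserts DP under a bound on a sum of prior variances. The argument combines two lemmas on posterior ratios with a spectral decomposition and Markov's inequality, and it has a gap. Their Lemma A.2 needs a bound on the increments of every realization of the latent field, since the bound is used inside a normalizing integral. The bound is then verified only on an event of high prior probability, although the synthesizer samples from the posterior.

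General results on posterior sampling offer a rigorous route. Minami et al. (2016) and Geumlek et al. (2017) treat strongly log-concave posteriors using a logarithmic Sobolev inequality and the concentration it implies. Gopi et al. (2022) obtain the optimal privacy curve from an isoperimetric inequality. More recently, Zhou and Liu (2026) express the privacy loss through posterior exponential moments, and Maciazek (2026) treats Gaussian process regression. The divergence bound that we need is not new: after whitening, it is a case of Corollary 4.3 of Gopi et al. (2022). Quoting it, however, would leave the work to the isoperimetric inequality.

For a Cox process, neither functional inequality is needed. Moving a point changes the log-likelihood by a *linear* function of the latent vector, so it is enough to control the normalizing constant of the posterior. We do this with a special case of Prékopa's (1973) theorem, which we prove in a few lines by the classical quantile argument (Henstock and Macbeath, 1953; see Gardner, 2002). Hu et al. (2024) use the concavity of a log-normalizer in a similar way for the Gaussian mechanism with bounded support. Our contribution is the resulting self-contained proof, together with counterexamples showing that the original statement must be restricted.

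## 2. Preliminaries

This section fixes notation and recalls the elementary facts used later.

### 2.1. Differential privacy

**Definition 2.1.** A randomized mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP* if, for all neighboring datasets $D,D'$ and all measurable sets $A$,
$$
P(\mathcal M(D)\in A)\le e^\epsilon P(\mathcal M(D')\in A)+\delta. \tag{1}
$$

Integrating (1) over the level sets of a measurable $f$ with values in $[0,1]$ gives $\mathrm E f(\mathcal M(D))\le e^\epsilon\,\mathrm E f(\mathcal M(D'))+\delta$. Hence DP is preserved by *post-processing*, that is, by any further randomization that does not consult the data.

### 2.2. Spatial point process

Let $S\subset\mathbb R^2$ be compact with positive area. The process $\mathrm{Poisson}(S,\lambda)$ consists of a Poisson number of points, with mean $\int_S\lambda$, placed independently with density proportional to $\lambda$. The likelihood of a pattern $D$ is proportional to $e^{-\int_S\lambda}\prod_{x\in D}\lambda(x)$. A union of independent Poisson processes is Poisson, and the intensities add. A *Cox process* is a Poisson process with random intensity. It is a *log-Gaussian Cox process* (LGCP) when $\log\lambda$ is a Gaussian field (Møller and Waagepetersen, 2003).

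## 3. Methodology

We now describe the three synthesizers of Kim and Lim (2025) and state their guarantees. The main result is Theorem 3.3, whose complete proof occupies Appendices A and C. The other proofs are in Appendices B, D and E.

### 3.1. Differential privacy for spatial point patterns

**Definition 3.1** ($\alpha$-neighborhood; Kim and Lim, 2025). Two finite patterns in $S$ are *$\alpha$-neighboring* if one arises from the other by moving a single point a distance of at most $\alpha$.

From now on, DP refers to this relation. Neighboring patterns have the same size $n$, so the parameters of a synthesizer may depend on $n$.

### 3.2. Poisson point synthesizers

Let $K_h$ be the Gaussian kernel with bandwidth $h$, and put
$$
c_h(x)=\int_S K_h(s-x)\,ds,\qquad f_x(s)=\frac{K_h(s-x)}{c_h(x)}.
$$
The kernel synthesizer $\mathcal M_{\rm Kern}$ releases a sample of $\mathrm{Poisson}(S,\sum_{x\in D}f_x)$. Let $r_\alpha(h)$ be the maximum of $|\log c_h(x)-\log c_h(x')|$ over $x,x'\in S$ with $\|x-x'\|\le\alpha$.

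**Theorem 3.2.** *Let $J$ be a Poisson variable with mean $1$. Then $\mathcal M_{\rm Kern}$ is $(\epsilon,\delta)$-DP if some integer $k\ge0$ satisfies*
$$
P(J\le k)\ge1-\delta\quad\text{and}\quad k\left(\frac{\alpha\,\mathrm{diam}(S)}{h^2}+r_\alpha(h)\right)\le\epsilon .
$$

This contains Theorem 3.6 of Kim and Lim, where $J$ has mean $n$ and the parenthesis has the additional term $\alpha^2/(2h^2)$.

### 3.3. Cox point synthesizers

#### 3.3.1. Log-Gaussian Cox process

Let $\phi=(\phi_1,\dots,\phi_N)^\top$ be bounded measurable functions on $S$. Fix a baseline $\lambda_0\in\mathbb R$ and a covariance matrix $\Sigma$, possibly singular. The model is
$$
\log\lambda(s;\beta)=Y(s)=\lambda_0+\beta^\top\phi(s),\qquad \beta\sim\mathbf N(0,\Sigma).
$$
Write $\Lambda(\beta)=\int_S\lambda(s;\beta)\,ds$ and $a=\sum_{x\in D}\phi(x)$. When $D$ is modeled by this Cox process, the posterior $P_a$ has density
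$$
\exp\{a^\top\beta-\Lambda(\beta)-\psi(a)\},\qquad \psi(a)=\log \mathrm E\,e^{a^\top\beta-\Lambda(\beta)}, \tag{2}
$$
with respect to the prior. Expectations and variances without a subscript refer to the prior. The synthesizer $\mathcal M_{\rm LGCP}$ draws $\beta$ from $P_a$ and releases a sample of $\mathrm{Poisson}(S,\lambda(\cdot\,;\beta))$. Its privacy is governed by
$$
V_\alpha=\sup_{\|x-x'\|\le\alpha}\mathrm{Var}\big(Y(x)-Y(x')\big).
$$

Kim and Lim use the piecewise linear basis of a triangulation of $S$, with knots $t_1,\dots,t_N$ and closed triangles $T_1,T_2,\dots$. As in their meshes, we assume that each triangle shares an edge with another. Let $I_\alpha$ be the set of pairs $i<j$ for which $T_i$ and $T_j$ are within distance $\alpha$. Written with points in place of barycentric weights, their condition is
$$
\delta\ge\frac{4W_\alpha}{\epsilon^2},\qquad W_\alpha=\sum_{(i,j)\in I_\alpha}\ \sup_{x\in T_i,\ x'\in T_j}\mathrm{Var}\big(Y(x)-Y(x')\big). \tag{3}
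$$

**Theorem 3.3.** *For every $\epsilon>0$, the synthesizer $\mathcal M_{\rm LGCP}$ is $(\epsilon,\delta)$-DP if*
$$
\delta\ge\frac{V_\alpha}{2\epsilon}. \tag{4}
$$
*For a triangulation, $V_\alpha\le W_\alpha$, and condition (3) suffices whenever $\epsilon\le10$ or $\epsilon V_\alpha\le 8W_\alpha$.*

The only properties of $\Lambda$ used in the proof are that it is finite, nonnegative and convex. Condition (4) therefore also covers linear networks, with the network distance in place of the Euclidean one. It also covers likelihoods in which $\Lambda$ is replaced by a quadrature with positive weights, such as the Voronoi approximation of Kim and Lim.

We next specialize to a square and the covariance
$$
\Sigma_{ij}=\sigma^2\exp\{-(\|t_i-t_j\|/l)^p\},\qquad 0<p\le2. \tag{5}
$$

**Corollary 3.4** (Equal triangulation). *Divide $S=[0,B]^2$ into $M^2$ squares of side $b=B/M$, and cut each along a diagonal. Under (5), $\mathcal M_{\rm LGCP}$ is $(\epsilon,\delta)$-DP if*
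$$
\delta\ge\frac{2\sigma^2}{\epsilon}\Big(\frac{\alpha}{b}\Big)^2\Big(\frac bl\Big)^p. \tag{6}
$$

For $p=2$, this reads $\delta\ge2\alpha^2\sigma^2/(\epsilon l^2)$, on every grid and for every $\alpha$. Corollary 3.9 of Kim and Lim assumes
$$
\alpha\le \frac b{\sqrt2},\qquad \delta\ge\frac{8\kappa_pM^2\sigma^2}{\epsilon^2}\Big(\frac bl\Big)^p, \tag{7}
$$
where $\kappa_p=2^{p/2}+2^p+6\cdot5^{p/2}+4\cdot8^{p/2}$. These conditions imply (6) whenever $\epsilon\le8\kappa_pM^2$. For $p=2$, this range is $\epsilon\le544M^2$.

The original statements put no restriction on $\epsilon$ or on $\lambda_0$. Moreover, the accompanying implementation fixes $R=\sigma/l$ and places a prior on $l$, in which case $\beta$ is no longer Gaussian. The next result shows that the guarantee extends neither to all $\epsilon$ nor to all such priors.

**Theorem 3.5.** *In the setting of Corollary 3.4, take $B=M=1$, $p=2$ and $\alpha=1/\sqrt2$.*

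*(a) Let $l=1$ and $\epsilon=\sigma^2/100$. For every sufficiently large $\sigma$, there are $\lambda_0$ and $\delta$ such that (3) and (7) hold but $\mathcal M_{\rm LGCP}$ is not $(\epsilon,\delta)$-DP.*

*(b) Let $\epsilon>0$ be arbitrary, $\delta=1/2$ and $\sigma=Rl$. For every sufficiently small $R>0$, (3) and (7) hold for all $l$. Nevertheless, there are $\lambda_0$ and a prior on $l\in\{1,2\}$ for which the synthesizer using the hierarchical posterior is not $(\epsilon,\delta)$-DP.*

#### 3.3.2. Laplace mechanism

Partition $S$ into cells $S_1,\dots,S_N$, and put $\Delta=\max_{i\ne j}(|S_i|^{-1}+|S_j|^{-1})$. The synthesizer $\mathcal M_{\rm Lap}$ adds independent Laplace noise of scale $\Delta/\epsilon$ to the numbers $\#(D\cap S_i)/|S_i|$. It then simulates a Poisson process whose piecewise constant intensity is computed from the positive parts of the noisy values. The following is Theorem 3.10 of Kim and Lim.

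**Theorem 3.6.** *The synthesizer $\mathcal M_{\rm Lap}$ is $(\epsilon,0)$-DP for every $\alpha$.*

## 4. Numerical comparison

We evaluate (6) and (7) for the grid and budgets of the original simulations: $M=10$, $p=2$ and $\epsilon\in\{0.1,1,10\}$. Table 1 takes $B=1$, $\alpha=b/\sqrt2$ and $\delta=0.01$. On this grid, (7) implies (6) for all $\epsilon\le54{,}400$.

**Table 1.** Largest ratio $R=\sigma/l$ allowed by each condition.

| $\epsilon$ | Condition (7) | Condition (6) |
|---|---|---|
| 0.1 | 0.00043 | 0.32 |
| 1 | 0.0043 | 1.00 |
| 10 | 0.043 | 3.16 |

## 5. Conclusion

The privacy of the LGCP synthesizer follows from one fact: its log-normalizer is a quadratic function plus a concave function. No bound on the sample paths of the latent field is needed, and the sum over pairs of triangles is replaced by a single variance.

The guarantee concerns exact posterior sampling with covariance parameters that do not depend on the observed locations. We have not determined the exact budget at which (3) ceases to suffice. Our counterexamples also use specially chosen baselines and hyperpriors, so particular choices of these may admit stronger guarantees.

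## A. Lemma

The main proof uses one lemma, a special case of Prékopa's theorem.

**Lemma A.1.** *If $F:\mathbb R^N\to[0,\infty)$ is convex and $\beta$ is a centered Gaussian vector, then $m\mapsto-\log\mathrm E\,e^{-F(m+\beta)}$ is again a convex function from $\mathbb R^N$ to $[0,\infty)$.*

*Proof.* The vector $\beta$ is a finite sum of independent terms $Zv$, with $Z$ a standard normal scalar and $v$ a fixed vector. We may integrate these one at a time, so assume $\beta=Zv$. The function
$$
H(m,z)=(2\pi)^{-1/2}\exp\{-F(m+zv)-z^2/2\}
$$
is positive, continuous and log-concave. We must show that $G(m)=\int H(m,z)\,dz$, which lies in $(0,1]$, is log-concave.

Fix $m_0,m_1$ and $t\in(0,1)$. For $i=0,1$, let $z_i:(0,1)\to\mathbb R$ be the quantile function of the density $H(m_i,\cdot)/G(m_i)$. It is an increasing $C^1$ bijection satisfying $H(m_i,z_i)z_i'=G(m_i)$. Put $m_t=(1-t)m_0+tm_1$ and substitute $z_t=(1-t)z_0+tz_1$ in the integral defining $G(m_t)$. By the log-concavity of $H$ and the weighted AM–GM inequality for $z_t'$,
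$$
G(m_t)=\int_0^1H(m_t,z_t)z_t'\ \ge\int_0^1\big(H(m_0,z_0)z_0'\big)^{1-t}\big(H(m_1,z_1)z_1'\big)^{t}=G(m_0)^{1-t}G(m_1)^t.\qquad\square
$$

## B. Proof of Theorem 3.2

The output is a union of independent clusters, one for each data point. When $x$ moves to $x'$, only one cluster changes in law, and adding the others is post-processing. That cluster consists of $J$ independent draws from $f_x$ or from $f_{x'}$. Factoring a difference of squares gives, for $s\in S$,
$$
\log\frac{f_x(s)}{f_{x'}(s)}\le\frac{\|s-x'\|^2-\|s-x\|^2}{2h^2}+r_\alpha(h)\le\frac{\alpha\,\mathrm{diam}(S)}{h^2}+r_\alpha(h).
$$
Given $J=j\le k$, the ratio of the two joint densities is therefore at most $e^\epsilon$. The event $J>k$ has probability at most $\delta$, and (1) follows. $\square$

## C. Proof of Theorem 3.3

Completing the square gives $\mathrm E[e^{a^\top\beta}f(\beta)]=e^{a^\top\Sigma a/2}\,\mathrm E f(\beta+\Sigma a)$ for measurable $f\ge0$. In particular,
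$$
\psi(a)=\tfrac12a^\top\Sigma a+\log\mathrm E\,e^{-\Lambda(\beta+\Sigma a)}. \tag{8}
$$
The function $\Lambda$ is nonnegative and convex, being an integral of exponentials of affine functions. By Lemma A.1, the last term in (8) is concave in $a$.

Moving a data point from $x$ to $x'$ replaces $a$ by $a+u$, where $u=\phi(x')-\phi(x)$ and $u^\top\Sigma u\le V_\alpha$. Put $P=P_a$, $Q=P_{a+u}$ and $L=\log(dP/dQ)$. Differentiating $\psi$ under the expectation, as the Gaussian tails permit, gives $\nabla\psi(a)=\mathrm E_P\beta$. A concave function lies below its tangent planes, so (2) and (8) yield
$$
\mathrm E_PL=\psi(a+u)-\psi(a)-u^\top\nabla\psi(a)\le\tfrac12u^\top\Sigma u\le\tfrac12V_\alpha .
$$
For any event $A$ and any $\theta>0$, Jensen's inequality gives
$$
\theta P(A)-\mathrm E_PL\le\log\mathrm E_P\,e^{\theta\mathbf 1_A-L}=\log\mathrm E_Q\,e^{\theta\mathbf 1_A}\le(e^\theta-1)\,Q(A).
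$$
Hence
$$
P(A)\le\frac{e^\theta-1}{\theta}\,Q(A)+\frac{V_\alpha}{2\theta}. \tag{9}
$$
Take $\theta=\epsilon$ and use $e^\epsilon-1\le\epsilon e^\epsilon$. Under (4), the posterior draw is then $(\epsilon,\delta)$-DP. By post-processing, so is the synthetic pattern.

It remains to compare (4) with (3). If $x,x'$ lie in different triangles and $\|x-x'\|\le\alpha$, the variance of $Y(x)-Y(x')$ is at most one term of $W_\alpha$. If they lie in the same triangle, this variance is convex in $(x,x')$, so it is at most its value at some two distinct vertices. One of these vertices lies on an edge shared with another triangle, and the same bound follows. Thus $V_\alpha\le W_\alpha$.

If $\epsilon V_\alpha\le8W_\alpha$, and in particular if $\epsilon\le8$, then (3) implies (4). For $8\le\epsilon\le10$, take $\theta=5\epsilon/4$ in (9). The inequality $e^{\epsilon/4}\le5\epsilon/4$ holds at both endpoints, and hence between them by convexity. Therefore $e^\theta/\theta\le e^\epsilon$, while $V_\alpha/(2\theta)\le4W_\alpha/\epsilon^2$. $\square$

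The Jensen step is the easy direction of the Donsker–Varadhan formula. The resulting conversion $\delta\le\mathrm E_PL/\epsilon$ is known; see, for example, Mustafi and Mukherjee (2026).

### C.1. Proof of Corollary 3.4

The increment of $Y$ across a leg of a triangle has variance at most $\tau^2=2\sigma^2(b/l)^p$. Inside a triangle, each partial derivative of $Y$ is such an increment divided by $b$. Split the segment from $x$ to $x'$ at the triangle boundaries. The triangle inequality in $L^2$ gives
$$
\sqrt{\mathrm{Var}\big(Y(x)-Y(x')\big)}\le\frac\tau b\|x-x'\|_1\le\frac{\sqrt2\,\tau}{b}\|x-x'\|.
$$
So $V_\alpha\le2\tau^2\alpha^2/b^2$, and (6) implies (4). $\square$

## D. Proof of Theorem 3.5

There is one pair of triangles, and the supremum in (3) is attained at vertices. Thus $W_\alpha\le2\sigma^2(1-e^{-2/l^2})\le4R^2$, where $R=\sigma/l$. Both (3) and (7) therefore hold once $\delta\ge544R^2/\epsilon^2$.

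Let $x=t_1$ be a corner of the square and $x'$ its center, so that $\|x-x'\|=\alpha$. Let $D$ consist of $n$ points at $x$, and obtain $D'$ by moving one of them to $x'$. The corresponding statistics are $a=ne_1$ and $a'=a+u$, where $e_1$ is the first unit vector and $u=\phi(x')-e_1$. All probabilities below are continuous in the locations. A strict violation of (1) thus persists on an open set of neighboring patterns with distinct points.

For $\beta$ drawn from the prior, put $X=\Lambda(\beta+\Sigma a)$. By the shift identity preceding (8), the output on $D$ is nonempty with probability
$$
q=\frac{\mathrm E[e^{-X}(1-e^{-X})]}{\mathrm E\,e^{-X}}.
$$
Since $\mathrm E e^{-X}\le1$ and $\mathrm E e^{-2X}\ge(\mathrm E e^{-X})^2$,
$$
\mathrm E[e^{-X}(1-e^{-X})]\le q\le \mathrm E[1-e^{-X}]. \tag{10}
$$
Define $X'$ and $q'$ in the same way from $a'$. The $\phi_i$ are nonnegative and sum to one, so $\Lambda$ is increasing in each coordinate and
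$$
\Lambda(m+t\mathbf 1)=e^t\Lambda(m),\qquad|\log\Lambda(m)-\log\Lambda(m')|\le\|m-m'\|_\infty. \tag{11}
$$

**(a)** Take $n=1$ and $\delta=544\sigma^2/\epsilon^2$, which is $O(\sigma^{-2})$. Choose $\lambda_0$ so that $\Lambda(\Sigma a)=1$. The continuous function $\phi(s)^\top\Sigma a/\sigma^2$ does not depend on $\sigma$ and equals $1$ at $x$. Hence $\lambda_0\le-0.9\sigma^2$ for large $\sigma$.

Each entry of $\Sigma a'$ is $\sigma^2(1+e^{-2})/2$ or $\sigma^2e^{-1}$, and both are below $0.6\sigma^2$. Thus $X'\le\exp(-0.3\sigma^2+\max_i\beta_i)$. By (10) and the Gaussian tail bound,
$$
q'\le P\big(\max_i\beta_i>0.2\sigma^2\big)+e^{-0.1\sigma^2}\le5e^{-\sigma^2/50}.
$$
Consequently $e^\epsilon q'+\delta=O(\sigma^{-2})$.

Let $\bar\beta$ be the mean of the four coordinates of $\beta$. The rows of $\Sigma$ have equal sums, so $\bar\beta$ is independent of $\beta^\circ=\beta-\bar\beta\mathbf 1$. By (11), $\log X=\bar\beta+g(\beta^\circ)$ with $|g(\beta^\circ)|\le\|\beta^\circ\|_\infty$. The event $\|\beta^\circ\|_\infty\le\sigma$ has a positive probability that does not depend on $\sigma$. On $[-2\sigma,2\sigma]$, the density of $\bar\beta$ is at least a positive constant times $1/\sigma$.

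Conditioning on $\beta^\circ$ shows that $P(|\log X|\le1)\ge c/\sigma$ for $\sigma\ge1$, with $c>0$ an absolute constant. By (10), $q$ is at least a positive constant times $1/\sigma$. Hence $q>e^\epsilon q'+\delta$ for large $\sigma$.

**(b)** Let $\Sigma_1,\Sigma_2$ be the covariance matrices for $l=1,2$, and put $C=\Sigma_2-\Sigma_1$. Its entries are $R^2(4e^{-r/4}-e^{-r})$ with $r=\|t_i-t_j\|^2$. They are positive and strictly decreasing in $r$. In particular, $e_1^\top Cu<0$.

For each $n$, choose $\lambda_0$ so that $\Lambda(\Sigma_2a)=1$. Then (11) gives the following.

- For $l=2$, both $|\log X|$ and $|\log X'|$ are at most $\|\beta\|_\infty+\|\Sigma_2u\|_\infty$, uniformly in $n$. Thus $q\to1-e^{-1}$ as $R\to0$, uniformly in $n$.
- For $l=1$, we have $\Sigma_1a=\Sigma_2a-nCe_1$. Thus $X,X'\to0$ almost surely as $n\to\infty$, and $q'\to0$.

Fix $R$ so small that $544R^2/\epsilon^2\le1/2$ and that $q\ge0.6$ for $l=2$ and all $n$. For both values of $l$, the quantities $\log\mathrm E e^{-X}$ and $\log\mathrm E e^{-X'}$ stay bounded as $n\to\infty$.

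The log Bayes factor for $l=2$ against $l=1$ is $\rho=\psi_2-\psi_1$, where $\psi_l$ is the function in (2) for $\Sigma_l$. By (8),
$$
\rho(a)-\rho(a')=-n\,e_1^\top Cu+O(1)\longrightarrow\infty .
$$
Give $l=2$ the prior log odds $-(\rho(a)+\rho(a'))/2$. Its posterior probability then tends to $1$ under $D$ and to $0$ under $D'$. The probability of a nonempty output therefore has limit inferior at least $0.6$ under $D$, and tends to $0$ under $D'$. For large $n$, this violates (1) with $\delta=1/2$. $\square$

## E. Proof of Theorem 3.6

This is the standard argument for the Laplace mechanism (Dwork and Roth, 2014). Moving one point changes the vector $(\#(D\cap S_i)/|S_i|)_i$ by at most $\Delta$ in the $\ell_1$ norm. The noise density is proportional to $e^{-\epsilon\|z\|_1/\Delta}$. By the triangle inequality, the density of the noisy vector changes by a factor of at most $e^\epsilon$. All later steps are post-processing. $\square$
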